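# Substitution and Complementarity Between Energy Sources: A Short Proof via Net Demand

Claude

*Autonomous unpublished manuscript*

---

Whether a subsidy for one energy source helps or hurts the others depends on operational flexibility. Kök, Shang, and Yücel (2020) establish this for a utility firm whose optimal portfolio contains an inflexible, a renewable, and a flexible source. They show that the inflexible and renewable sources are substitutes. Under log-concavity and likelihood ratio conditions on demand and intermittency, they also show that the flexible source substitutes for the inflexible one and complements the renewable one. We give a short proof of this theorem under the same conditions. Inflexible capacity is a quantile of demand net of renewable output, and flexible capacity is the distance between two such quantiles. Renewable investment lowers the quantiles, and a comparison of two wedges in the plane shows that it moves them apart. The argument uses no second derivatives. It covers subsidies of any size within an open box of investment costs on which the optimal portfolio is unique and contains all three sources.

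---

## 1 Introduction

Governments subsidize wind, nuclear, and gas-fired generation, and each subsidy changes how much a utility firm builds of the other sources. Cheaper gas-fired plants, for example, might displace wind farms or might encourage them by covering calm hours. Kök et al. (2020), hereafter KSY, examine this issue in a capacity investment model with three sources. Their main theorem (their Proposition 3) concerns optimal portfolios that contain all three. It states that the inflexible and renewable sources are substitutes. Under log-concavity and negative dependence (Assumption 1 below), it adds that the inflexible and flexible sources are substitutes, whereas the renewable and flexible sources are complements.

KSY derive three first-order conditions from the dual of the dispatch problem, differentiate them implicitly, and apply Cramer's rule to the 3×3 Hessian. To sign two of the cofactors, they expand each into a double sum of double integrals and symmetrize. This leads us to two questions. Can the signs be found without computing the derivatives? What does the distributional assumption do to the load that conventional plants must serve?

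We answer both by working with *net demand*, that is, demand minus renewable output. Inflexible capacity and total conventional capacity are quantiles of net demand, at levels that do not involve the cost of the renewable source. A renewable subsidy raises renewable capacity and so lowers these quantiles, which is the first substitution effect. Under Assumption 1 it also moves them apart, which is the complementarity effect. We prove this by integrating one pointwise inequality over the two wedges between a pair of lines. The second substitution effect then follows with no further estimate.

The proof compares two optimal portfolios directly. Hence it applies to finite subsidies and needs no smoothness of the densities, provided that the costs remain in an open box on which the optimum is unique and positive. At the regular optima that KSY study, it gives their derivative inequalities, with both substitution effects strict.

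We discuss earlier work in Section 2 and set up the model in Section 3. Section 4 expresses the conventional capacities as quantiles, and Section 5 presents the theorem. Section 6 examines its limits, and Section 7 summarizes. The Appendix contains the proofs.

## 2 Literature Review

Reading optimal capacities off the distribution of load is classical in energy economics (see Crew et al. 1995 for a survey of peak-load theory). Lamont (2008) extends this screening curve method to intermittent generation, and Green and Léautier (2015) derive how the generation mix changes as renewable capacity grows. Our Lemma 1 is the screening curve condition for the present model. Chao (2011) observes in simulations that wind substitutes for one type of gas turbine and complements another.

The closest work is KSY, to whom the model, Assumption 1, and the theorem are due. Theirs is the only earlier proof of the theorem that we know. The two-step ratio comparison (A.4) also appears in their proof, where it is applied along one line to sign cofactors. We apply it to the regions between two lines, which makes the cofactors unnecessary.

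In probability, one distribution is called more dispersed than another if every two of its quantiles are farther apart. Shaked (1982) characterizes this order through the crossings of shifted distribution functions, and our Lemma 3 takes that form. Lewis and Thompson (1981) show that adding an independent log-concave variable preserves the order (see also Klaassen 1985). This gives the spreading of net demand in a single period with independent demand and intermittency. Lemma 3 allows the dependence in Assumption 1. Its infinitesimal counterpart is the monotonicity of a conditional mean given a sum, studied by Efron (1965) and, for dependent variables, by Saumard and Wellner (2017). Integrating a likelihood ratio inequality over ordered sets is a familiar device in total positivity (Karlin 1968).

Finally, Lemma 2 records standard facts about cost minimization (Samuelson 1947) and increasing differences (Topkis 1998). We prove all three lemmas, and no result cited in this section is used in the proofs.

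## 3 Model

A utility firm chooses capacities $\boldsymbol k=(k_I,k_R,k_F)\in\mathbb R^3_+$ of an inflexible, a renewable, and a flexible source at unit investment costs $\boldsymbol\alpha=(\alpha_I,\alpha_R,\alpha_F)>0$. It then operates for $N$ periods. In period $n$, demand $\Xi_n$ is bounded and nonnegative, and renewable output is at most $\Theta_nk_R$, where $\Theta_n\in[0,1]$. The pair $(\Xi_n,\Theta_n)$ has a joint density $f_n$. The inflexible source runs at a constant level at unit cost $c_I\ge0$, and renewable generation is free. Flexible generation costs $c_F$ per unit and unmet demand costs $r$ per unit, where $0<c_F<r$.

Idle inflexible capacity could be removed at a saving, so this source runs at $k_I$. After observing $(\xi,\theta)$, the firm uses the remaining options in order of cost. With $z=\xi-\theta k_R-k_I$, it therefore pays
$$c_F\min(z^+,k_F)+r(z-k_F)^+=c_Fz^++(r-c_F)(z-k_F)^+$$
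for flexible generation and shortage. Let $g=\sum_{n=1}^Nf_n$, and let $\mu$ be the measure with density $g$ on $\mathbb R\times[0,1]$. The firm minimizes the convex function
$$\Pi(\boldsymbol k)=\boldsymbol\alpha\cdot\boldsymbol k+c_INk_I+\int\Big[c_F(\xi-\theta k_R-k_I)^++(r-c_F)(\xi-\theta k_R-k_I-k_F)^+\Big]d\mu. \tag{1}$$

As in KSY, we study triple sourcing. Specifically, we impose the following condition.

**Condition T.** *The cost vector $\boldsymbol\alpha$ ranges over an open box (a product of three open intervals) on which (1) has a unique minimizer $\boldsymbol k^*(\boldsymbol\alpha)$, and all three entries of this minimizer are positive.*

The implicit differentiation in KSY takes place at what we call a *regular* optimum. This is a positive minimizer near which $\Pi$ is twice continuously differentiable, with derivatives obtained under the integral sign, and at which the Hessian is nonsingular. Regularity implies Condition T on a small box (see the proof of Corollary 1), so the condition adds no restriction to their setting. Monotonicity is meant weakly throughout.

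## 4 Optimal Capacity Investments

We first describe the two conventional capacities. For $x\in\mathbb R$ and $y\ge0$, define
$$G(x,y)=\mu\{(\xi,\theta):\xi-\theta y>x\}.$$
This is the expected number of periods in which net demand exceeds $x$ when renewable capacity is $y$. It is decreasing in both arguments, and it is continuous in $x$ because lines have measure zero. Let
$$p=\frac{\alpha_I+c_IN-\alpha_F}{c_F},\qquad q=\frac{\alpha_F}{r-c_F}. \tag{2}$$

**Lemma 1.** *Under Condition T, $k_I^*$ is the only solution $x$ of $G(x,k_R^*)=p$, and $k_I^*+k_F^*$ is the only solution of $G(x,k_R^*)=q$.*

Lemma 1 identifies $k_I^*$ as a quantile of net demand and $k_F^*$ as the distance between two quantiles. Because $\alpha_R$ does not appear in (2), a renewable subsidy affects them only through $k_R^*$. The next lemma uses the fact that $\boldsymbol\alpha$ enters (1) only through $\boldsymbol\alpha\cdot\boldsymbol k$.

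**Lemma 2.** *Under Condition T, for distinct $i,j\in\{I,R,F\}$: (i) $k_i^*$ is decreasing in $\alpha_i$. (ii) If $k_i^*$ is increasing (decreasing) in $\alpha_j$ throughout the box, then $k_j^*$ is increasing (decreasing) in $\alpha_i$ throughout the box.*

By part (ii), we may study each pair of sources through whichever of its two subsidies is more convenient.

## 5 Interaction Between Energy Sources

We call two sources *substitutes* if the optimal capacity of each is increasing in the investment cost of the other. We call them *complements* if each is decreasing in the cost of the other. The distributional assumption is that of KSY.

**Assumption 1.** *(i) For each $\theta$, the function $g(\cdot,\theta)$ is log-concave. (ii) Whenever $\xi\le\xi'$ and $\theta_1\le\theta_2$,*
$$g(\xi,\theta_1)\,g(\xi',\theta_2)\le g(\xi',\theta_1)\,g(\xi,\theta_2).$$

Part (ii) says that $g(\xi,\theta_2)/g(\xi,\theta_1)$ decreases in $\xi$. We have cleared denominators so that $g$ may vanish. The assumption enters the argument only through the next lemma.

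**Lemma 3.** *Suppose that Assumption 1 holds, and let $0\le y\le y'$ and $s\ge0$. If $G(x',y')>G(x,y)$, then $G(x'+s,y')\ge G(x+s,y)$.*

Consider two systems, and suppose that the one with more renewable capacity falls short more often. Lemma 3 says that adding the same conventional capacity $s$ to both cannot reverse this ranking. The reason is that the two shortage events differ by two wedges. The system with more renewable capacity falls short alone in a wedge of low demand and low renewable output. The other system falls short alone in a wedge of high demand and high renewable output. Adding capacity $s$ shifts both wedges and multiplies the density by $g(\xi+s,\theta)/g(\xi,\theta)$. The two parts of Assumption 1 make this factor decreasing in $\xi$ and in $\theta$, respectively, so the first wedge remains at least as heavy as the second.

We now state the main theorem.

**Proposition 1.** *Suppose that Condition T holds.*

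*(i) Sources $I$ and $R$ are substitutes.*

*(ii) Under Assumption 1, sources $I$ and $F$ are substitutes.*

*(iii) Under Assumption 1, sources $R$ and $F$ are complements.*

A renewable subsidy raises $k_R^*$ and leaves $p$ and $q$ unchanged. The quantile $k_I^*$ falls, which gives (i). By Lemma 3, bringing $G$ down from $p$ to $q$ now takes at least as much capacity as before, which gives (iii). A subsidy for the flexible source raises $p$ and, by (iii), raises $k_R^*$. Both changes lower $k_I^*$, which gives (ii).

The derivative form follows.

**Corollary 1.** *At a regular optimum,*
$$\frac{dk_I^*}{d\alpha_R}=\frac{dk_R^*}{d\alpha_I}>0.$$
*If Assumption 1 also holds, then*
$$\frac{dk_I^*}{d\alpha_F}=\frac{dk_F^*}{d\alpha_I}>0\qquad\text{and}\qquad\frac{dk_F^*}{d\alpha_R}=\frac{dk_R^*}{d\alpha_F}\le0.$$

KSY write their definition of substitutes with a strict sign, while their proof of Proposition 3 establishes the three weak inequalities. Corollary 1 contains these inequalities and makes the first two strict. The third cannot be made strict under Assumption 1, as we show next.

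## 6 Discussion of Modeling Assumptions

### 6.1 Weak and Strict Complementarity

Let $N=1$, $c_I=0$, $c_F=1$, and $r=2$. Let $(\Xi_1,\Theta_1)$ be uniform on the unit square, so that Assumption 1 holds. For $k_I+k_R+k_F<1$, the cost is the strictly convex quadratic
$$\Pi(\boldsymbol k)=\boldsymbol\alpha\cdot\boldsymbol k+\tfrac12\big(1-k_I-\tfrac12k_R\big)^2+\tfrac12\big(1-k_I-k_F-\tfrac12k_R\big)^2+\tfrac1{12}k_R^2.$$
At $\boldsymbol\alpha=(1,\frac{11}{24},\frac38)$, the optimum is $\boldsymbol k^*=(\frac14,\frac14,\frac14)$, and it is regular. For nearby costs, $k_F^*=\alpha_I-2\alpha_F$ and $k_R^*=3\alpha_I-6\alpha_R$. Thus $dk_F^*/d\alpha_R=dk_R^*/d\alpha_F=0$.

### 6.2 Scope of the Result

The restriction to triple sourcing belongs to the original theorem. KSY note in their Section 7.5 that if only two sources are used, these two are substitutes. Their extensions to a spot market and to an oversupply penalty have different cost functions, and we do not treat them here.

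## 7 Conclusion

Under triple sourcing, the interactions found by KSY follow from two properties of net demand. Renewable capacity always lowers its quantiles, and under Assumption 1 it also spreads them apart. Working with these quantiles replaces the dual program, the cofactor calculations, and the two symmetrizations with one comparison of wedges. It also shows that substitution between the two conventional sources is a consequence of complementarity between the renewable and flexible sources.

## Appendix: Proofs

**Proof of Lemma 1.** Put $u=k_I$ and $v=k_I+k_F$. Because $\int(\xi-\theta y-x)^+d\mu=\int_x^\infty G(t,y)\,dt$, the cost (1) equals
$$\alpha_Rk_R+c_F\Big[pu+\int_u^\infty G(t,k_R)\,dt\Big]+(r-c_F)\Big[qv+\int_v^\infty G(t,k_R)\,dt\Big]. \tag{A.1}$$
At the optimum $0<u<v$, so $u$ and $v$ can be varied separately. This gives $G(u,k_R^*)=p$ and $G(v,k_R^*)=q$. If either equation had a second solution, then by the monotonicity of $G$ the corresponding bracket would be constant between the two solutions. A small move toward the second solution would give another optimum, contrary to Condition T. $\square$

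**Proof of Lemma 2.** Let $V(\boldsymbol\alpha)$ be the optimal cost. Using each of two optimal portfolios at the other's cost vector gives
$$(\boldsymbol\alpha'-\boldsymbol\alpha)\cdot\boldsymbol k^*(\boldsymbol\alpha')\le V(\boldsymbol\alpha')-V(\boldsymbol\alpha)\le(\boldsymbol\alpha'-\boldsymbol\alpha)\cdot\boldsymbol k^*(\boldsymbol\alpha). \tag{A.2}$$

(i) Compare the outer terms when only $\alpha_i$ changes.

(ii) The optimum is locally bounded because $\boldsymbol\alpha\cdot\boldsymbol k^*\le\Pi(\boldsymbol 0)$. Limits of optima are optimal, so uniqueness makes $\boldsymbol k^*$ continuous, and (A.2) yields $\nabla V=\boldsymbol k^*$. Suppose that $k_i^*$ is increasing in $\alpha_j$, and let $\boldsymbol e_j$ be the unit vector for source $j$. For small $h>0$, the quotient $[V(\boldsymbol\alpha+h\boldsymbol e_j)-V(\boldsymbol\alpha)]/h$ is increasing in $\alpha_i$, because its derivative is $[k_i^*(\boldsymbol\alpha+h\boldsymbol e_j)-k_i^*(\boldsymbol\alpha)]/h\ge0$. Its limit $k_j^*$ as $h\downarrow0$ is therefore increasing in $\alpha_i$. The decreasing case is the same with signs reversed. $\square$

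**Proof of Lemma 3.** Define the wedges
$$A=\{(\xi,\theta):x'+\theta y'<\xi\le x+\theta y\},\qquad B=\{(\xi,\theta):x+\theta y<\xi\le x'+\theta y'\},$$
and let $A_s$ and $B_s$ be their translates by $(s,0)$. After common parts are canceled, the hypothesis reads $\mu(A)>\mu(B)$ and the claim reads $\mu(A_s)\ge\mu(B_s)$.

Take any $(\xi_1,\theta_1)\in A$ and $(\xi_2,\theta_2)\in B$. Then $\theta_1(y'-y)<x-x'<\theta_2(y'-y)$. Hence $\theta_1<\theta_2$ and $\xi_1\le x+\theta_1y\le x+\theta_2y<\xi_2$. We claim that
$$g(\xi_1,\theta_1)\,g(\xi_2+s,\theta_2)\le g(\xi_1+s,\theta_1)\,g(\xi_2,\theta_2). \tag{A.3}$$
We may assume that the left side is positive. By Assumption 1(ii), both $g(\cdot,\theta_1)$ and $g(\cdot,\theta_2)$ are then positive at $\xi_1$ and at $\xi_2+s$, and by log-concavity they are positive in between. Thus (A.3) follows from
$$\frac{g(\xi_2+s,\theta_2)}{g(\xi_2,\theta_2)}\le\frac{g(\xi_2+s,\theta_1)}{g(\xi_2,\theta_1)}\le\frac{g(\xi_1+s,\theta_1)}{g(\xi_1,\theta_1)}. \tag{A.4}$$
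The first inequality is Assumption 1(ii). The second holds because the concave function $\log g(\cdot,\theta_1)$ has decreasing increments.

Integrating (A.3) over $A\times B$ gives $\mu(A)\mu(B_s)\le\mu(A_s)\mu(B)$. Since $\mu(A)>\mu(B)\ge0$, we obtain $\mu(B_s)\le\mu(A_s)$. $\square$

**Proof of Proposition 1.** By Lemma 2(ii), one direction suffices for each pair. Let $\boldsymbol k$ and $\boldsymbol k'$ be the optimal portfolios before and after one investment cost is lowered, and let $p$ and $p'$ be the corresponding values in (2). If $k_R'\ge k_R$ and $p'\ge p$, then Lemma 1 gives
$$G(k_I',k_R)\ge G(k_I',k_R')=p'\ge p,\qquad\text{and hence}\qquad k_I'\le k_I. \tag{A.5}$$

(i) Lower $\alpha_R$. Then $k_R'\ge k_R$ by Lemma 2(i), while $p$ and $q$ do not change. Thus (A.5) applies.

(iii) Again lower $\alpha_R$. For any $x<k_I'$, Lemma 1 gives $G(x,k_R')>p=G(k_I,k_R)$. Lemma 3 with $s=k_F$ then gives
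$$G(x+k_F,k_R')\ge G(k_I+k_F,k_R)=q,$$
so $x+k_F\le k_I'+k_F'$ by Lemma 1. Letting $x\uparrow k_I'$ yields $k_F\le k_F'$.

(ii) Lower $\alpha_F$. Then $k_R'\ge k_R$ by (iii), and $p'>p$ by (2). Thus (A.5) applies. $\square$

**Proof of Corollary 1.** The Hessian $M$ of the convex function $\Pi$ is nonsingular, so it is positive definite. On a small box of cost vectors, the implicit function theorem gives a positive solution of $\nabla\Pi=0$ with Jacobian $-M^{-1}$. By convexity and definiteness, this solution is the unique minimizer. Hence Condition T holds, the cross derivatives are symmetric, and $dk_R^*/d\alpha_R<0$. Proposition 1 now gives all three weak signs.

For strictness, the partial derivatives of $G$ at $(k_I^*,k_R^*)$ are $-a$ and $-b$, where
$$a=\int_0^1g(k_I^*+\theta k_R^*,\theta)\,d\theta,\qquad b=\int_0^1\theta\,g(k_I^*+\theta k_R^*,\theta)\,d\theta.$$
The second derivative of (A.1) in $u$ is $c_Fa$, so definiteness gives $a>0$, and therefore $b>0$. Differentiating $G(k_I^*,k_R^*)=p$ yields
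$$a\,\frac{dk_I^*}{d\alpha_R}=-b\,\frac{dk_R^*}{d\alpha_R}>0,\qquad a\,\frac{dk_I^*}{d\alpha_F}=\frac1{c_F}-b\,\frac{dk_R^*}{d\alpha_F}>0,$$
where the last inequality holds under Assumption 1 by Proposition 1(iii). $\square$
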